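# STRONG CONVERGENCE FOR SYSTEMS OF VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS IN A CLASS OF REFLEXIVE STRICTLY CONVEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $E$ be a reflexive, strictly convex and smooth Banach space satisfying a differentiability condition (S) at asymptotic centers. This condition holds if the norm is uniformly Gâteaux differentiable or if $E$ has a weakly continuous duality map. We consider a consistent countable system of variational inequalities for continuous accretive operators on a convex sunny nonexpansive retract, together with fixed point problems for continuous hemicontractive mappings. An explicit algorithm is shown to converge strongly to the common solution selected by a given contraction. If $E$ is uniformly smooth, discontinuous demicontractive mappings $T$ with $I-T$ closed at zero are also allowed. This removes uniform convexity, 2-uniform smoothness, weak continuity of the duality map and demiclosedness from a theorem of Sow, Sene, Ndiaye, El Yekheir and Djitte, at the price of a different algorithm with growing memory. Condition (S) cannot be omitted: in a smooth, strictly convex renorming of $\ell_2$, no deterministic method based on evaluations of $T$ finds the selected solution for all quasi-nonexpansive $T$ with $I-T$ demiclosed at zero.

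Keywords and phrases: System of variational inequalities, demicontractive mappings, hemicontractive mappings, accretive operators, strong convergence

2020 Mathematics Subject Classification: 47H06, 47H09, 47J20, 47J25

## 1. INTRODUCTION

Throughout, $E$ is a real Banach space with dual $E^*$. A *gauge* is a continuous increasing bijection $\varphi$ of $[0,\infty)$, and its duality map is
$$J_\varphi(x)=\{\xi\in E^*:\langle x,\xi\rangle=\|x\|\varphi(\|x\|),\ \|\xi\|=\varphi(\|x\|)\}.$$
We write $J$ when $\varphi(t)=t$. The space is *smooth* if $J$ is single-valued, which we assume from now on. It has a *weakly continuous duality map* if some $J_\varphi$ is weak-to-weak\* sequentially continuous.

The norm is *uniformly Gâteaux differentiable* if, for each $h$, the quotient $(\|x+th\|-\|x\|)/t$ converges as $t\to0$, uniformly for $\|x\|=1$. The space is *uniformly smooth* if
$$\rho_E(t):=\sup\Big\{\tfrac12(\|x+h\|+\|x-h\|)-1:\|x\|=1,\ \|h\|=t\Big\}=o(t).$$
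It has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

Let $C\subset E$ be nonempty, closed and convex. A mapping $T:C\to C$ with $Fix(T)\ne\emptyset$ is called

- (i) *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$;
- (ii) *demicontractive* if, for some $\lambda>0$ and $\nu>1$,
$$\|x-p\|^{\nu-2}\langle x-Tx,J(x-p)\rangle\ge\lambda^{\nu-1}\|x-Tx\|^\nu;\tag{1}$$
- (iii) *hemicontractive* if $\langle x-Tx,J(x-p)\rangle\ge0$.

Each inequality is required for all $p\in Fix(T)$ and $x\in C\setminus\{p\}$. Class (iii) contains the other two. The $k$-demicontractive mappings of [18] satisfy (1) with $\lambda=(1-k)/2$.

We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. It is *closed at zero* if this is required only when $x_n\to x$ in norm. The second property is strictly weaker, even for quasi-nonexpansive mappings of $\ell_2$ [3, Example 3.2].

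An operator $A:C\to E$ is *accretive* if $\langle Ax-Ay,J(x-y)\rangle\ge0$ for all $x,y\in C$. It is *$\mu$-inverse strongly accretive*, where $\mu>0$, if the left side is at least $\mu\|Ax-Ay\|^2$. Aoyama, Iiduka and Takahashi [1] studied the set
$$VI(C,A)=\{x\in C:\langle Ax,J(y-x)\rangle\ge0\ \ \forall y\in C\}.$$
We are interested in the common solution set
$$\Gamma=\bigcap_i VI(C,A_i)\cap\bigcap_j Fix(T_j).\tag{2}$$
Given a contraction $f:C\to C$, viscosity methods, which go back to Moudafi [14], aim at the point $x^*$ satisfying
$$x^*\in\Gamma,\qquad\langle x^*-f(x^*),J(x^*-p)\rangle\le0\quad\forall p\in\Gamma.\tag{3}$$

Our starting point is the following result. In it, $Q_C$ is a sunny nonexpansive retraction of $E$ onto $C$ (see Section 2), and $K,d_2$ are smoothness constants of $E$. The weights defining $z_n$ are written as they are used in the original proof.

**Theorem 1** (Sow, Sene, Ndiaye, El Yekheir and Djitte [18, Theorem 6]). *Let $E$ be 2-uniformly smooth and uniformly convex, with a weakly continuous duality map. Let $A_i$ be $\mu_i$-inverse strongly accretive for $1\le i\le m$. Let $T$ be $k$-demicontractive with $I-T$ demiclosed at zero, and suppose that $\Gamma\neq\emptyset$. Define*
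$$\begin{cases}z_n=(1-\theta_n)x_n+\theta_nTx_n,\\ y_n=\lambda_0z_n+\sum_{i=1}^m\lambda_iQ_C(I-\beta_iA_i)z_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.\end{cases}\tag{4}$$
*Here the $\lambda_i$ are positive with sum $1$, $0<\beta_i\le\mu_i/K^2$, the $\theta_n$ stay in a compact subinterval of $(0,\min\{1,(1-k)/d_2\})$, and $\alpha_n\in(0,1)$ satisfies $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $x_n$ converges strongly to the solution of (3).*

For nonexpansive and pseudocontractive mappings, weak continuity of the duality map is known to be unnecessary under other smoothness assumptions. See Reich [17], Takahashi and Ueda [19], Xu [21], Cianciaruso et al. [6], and Aoyama and Toyoda [2]. Those arguments compare the values of $T$ at two arbitrary points, which (i)–(iii) do not permit. For quasi-nonexpansive mappings, [9, Theorem 3] is stated without weak continuity, but its proof passes to a weak limit inside $J$ (formula (2.13) there). Recent hybrid schemes such as [20] concern a different problem, with monotone operators taking values in $E^*$, and assume uniform convexity and uniform smoothness.

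In Hilbert spaces, demiclosedness can be weakened by projecting onto intersections of half-spaces.

**Theorem 2** (Bauschke, Chen and Wang [3, Theorem 2.3]). *Let $H$ be a Hilbert space, and let $T:H\to H$ be quasi-nonexpansive with $I-T$ closed at zero. Put $C_0=H$,*
$$C_{n+1}=\{z\in C_n:\|Tx_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0.$$
*Then $x_n\to P_{Fix(T)}x_0$, where $P$ denotes the metric projection.*

In a Banach space these sets $C_n$ need not be convex. We use a different construction, under the following hypotheses.

- **(H1)** $E$ is reflexive, strictly convex and smooth, $C\subset E$ is nonempty, closed and convex, and $f:C\to C$ is a contraction with constant $\kappa<1$.
- **(H2)** $\{A_i\}$ is an at most countable family of norm continuous operators $C\to E$. If this family is nonempty, there is a sunny nonexpansive retraction $Q_C$ of $E$ onto $C$.
- **(H3)** $\{T_j\}$ is an at most countable family of self-mappings of $C$. Each member $T$ is of one of the following types:
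  - (a) $T$ is continuous and hemicontractive;
  - (b) $T$ is demicontractive, $I-T$ is closed at zero, and $E$ is uniformly smooth;
  - (c) $T$ is quasi-nonexpansive, $I-T$ is closed at zero, and $E$ has the Kadec–Klee property.
- **(H4)** The set $\Gamma\subset C$ in (2) is nonempty, and $\langle A_ix,J(x-p)\rangle\ge0$ for all $i$, $x\in C$ and $p\in\Gamma$.

The inequality in (H4) is automatic when $A_i$ is accretive. We also need one geometric property.

**Definition.** The space $E$ has *property* (S) if the following holds. Let $\{q_n\}$ be a bounded sequence in a closed convex set $D\subset E$, let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and put $\tau(y)=\lim_{\mathcal U}\|q_n-y\|$ for $y\in E$. If $z\in D$ minimizes $\tau$ over $D$, then
$$\limsup_{s\downarrow0}\frac{\tau(z-s(u-z))^2-\tau(z)^2}{s}\le0\qquad\forall u\in D.\tag{5}$$

**The algorithm.** To each operator and each $t\in\{1,\frac12,\frac13,\dots\}$ we attach a step $G:C\to C$ and an error bound $e:C\to[0,\infty)$:
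$$\begin{array}{lll}
B=A_i: & Gx=Q_C(x-tBx), & e(x)=t\|BGx-Bx\|;\\
B=I-T,\ T\text{ of type (a)}: & Gx=x-tBx, & e(x)=t\|BGx-Bx\|;\\
B=I-T,\ T\text{ of type (b)}: & Gx=x-tBx, & e(x)=2\lambda\|Bx\|\rho(t/\lambda);\\
T\text{ of type (c)}: & Gx=Tx, & e(x)=0.
\end{array}\tag{6}$$
In the third line, $\lambda$ is the constant of $T$ in (1), and $\rho\ge\rho_E$ is any function with $\rho(t)=o(t)$. List all these pairs, with repetitions allowed, as $(G_l,e_l)_{l\ge1}$, beginning with the additional pair $(G_1,e_1)=(I,0)$. Put $G_0=f$.

For $n\ge1$, let $a_n,b_n,l_n$ be the exponents of $2,3,5$ in the factorization of $n$. Then $a_n,b_n<n$, and every triple of nonnegative integers occurs. Choose $u_0\in C$. For $v\in C$ put $w_0(v)=v$ and $c_0(v)=0$, and define
$$\begin{cases}
u_n=\frac12u_{a_n}+\frac12G_{l_n}u_{b_n},\\[2pt]
w_n(v)=\frac12w_{a_n}(v)+\frac12G_{l_n+1}w_{b_n}(v),\\[2pt]
c_n(v)=\frac12c_{a_n}(v)+\frac12\big[c_{b_n}(v)+e_{l_n+1}(w_{b_n}(v))\big],\\[2pt]
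\Delta_n(v)=\max_{0\le j\le n}\big(\|w_j(v)-v\|-c_j(v)\big).
\end{cases}\tag{7}$$
The first two lines are Mann iterations with delays. The number $\Delta_n(v)$ will serve to estimate the distance from $v$ to $\Gamma$.

A point $x\in C$ *passes level $k$ at stage $n$* if, for all $0\le i\le k$ and $1\le j\le k$,
$$\|x-w_j(u_i)\|\le\|x-u_i\|+c_j(u_i)+\tfrac1k,\tag{8}$$
$$\|x-u_i\|\le\big\|x+\tfrac1j(f(x)-x)-u_i\big\|+2\Delta_n(u_i)+\tfrac1k.\tag{9}$$
Let $k_n$ be the largest $k\in\{1,\dots,n\}$ such that one of $u_0,\dots,u_n$ passes level $k$ at stage $n$. The output is
$$x_n=\text{the first of }u_0,\dots,u_n\text{ that passes level }k_n\text{ at stage }n.\tag{10}$$
If there is no such $k$, put $k_n=0$ and $x_n=u_0$.

We prove that, under (H1)–(H4) and (S), problem (3) has a unique solution and $x_n$ converges strongly to it. This improves the earlier results as follows.

- (i) For demicontractive mappings, $E$ need only be uniformly smooth and strictly convex, and closedness at zero replaces demiclosedness. All spaces $L_p$, $1<p<\infty$, are covered.
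- (ii) For continuous mappings, hemicontractivity suffices. The space may then be any reflexive strictly convex space with a uniformly Gâteaux differentiable norm or a weakly continuous duality map. Such a space need not have an equivalent uniformly convex norm.
- (iii) The operators $A_i$ need only be continuous and accretive, and both families may be infinite.
- (iv) No deterministic method based on evaluations can give the same theorem with (S) deleted.

We do not assert that scheme (4) converges under these weaker hypotheses. The new algorithm uses $O(n^2)$ operator evaluations up to stage $n$ and stores all earlier points. No rate of convergence is claimed.

## 2. PRELIMINARY

We use the following standard facts; see [8, 11]. In a smooth space, $J$ is homogeneous and norm-to-weak\* continuous, $2J$ is the Gâteaux derivative of $\|\cdot\|^2$, and
$$\|x\|^2+2\langle h,Jx\rangle\le\|x+h\|^2\le\|x\|^2+2\langle h,J(x+h)\rangle.\tag{11}$$
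The norm is uniformly Gâteaux differentiable exactly when each function $x\mapsto\langle h,Jx\rangle$ is uniformly continuous on bounded sets. The function $\rho_E$ is convex and vanishes at $0$. A lower semicontinuous convex function is weakly lower semicontinuous. If it is also proper and coercive on a closed convex subset of a reflexive space, it attains its minimum there.

A retraction $Q_C:E\to C$ is *sunny* if $Q_C(Q_Cx+t(x-Q_Cx))=Q_Cx$ for all $x\in E$ and $t\ge0$.

**Lemma 1** ([11, Chapter 1, Lemma 13.1]). *If $E$ is smooth and $Q_C$ is a sunny nonexpansive retraction onto a closed convex set $C$, then $\langle x-Q_Cx,J(y-Q_Cx)\rangle\le0$ for all $x\in E$ and $y\in C$.*

**Lemma 2** (Lim and Xu [13]). *Suppose that $J_\varphi$ is weakly continuous, and let $\Phi(t)=\int_0^t\varphi$. If $q_n\rightharpoonup w$, then for all $y\in E$,*
$$\limsup_n\Phi(\|q_n-y\|)=\limsup_n\Phi(\|q_n-w\|)+\Phi(\|y-w\|).$$

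Property (S) isolates what is needed in the classical asymptotic center argument of [17, 19].

**Lemma 3.** *A reflexive space has property (S) if its norm is uniformly Gâteaux differentiable or if it has a weakly continuous duality map.*

*Proof.* Use the notation of the definition and put $h=u-z$. In the first case, (11) gives
$$\|x+sh\|^2+\|x-sh\|^2-2\|x\|^2\le2s\langle h,J(x+sh)-J(x-sh)\rangle=o(s),$$
uniformly for $x$ in bounded sets. Hence $\tau(z+sh)^2+\tau(z-sh)^2\le2\tau(z)^2+o(s)$. Since $\tau(z+sh)\ge\tau(z)$ for $0<s\le1$, we obtain (5).

In the second case, let $Y$ be the closed span of $z$, $u$ and the $q_n$. As $Y$ is separable and reflexive, there is a subsequence along which $\|q_n-y\|\to\tau(y)$ for all $y\in Y$ and $q_n\rightharpoonup w\in D\cap Y$. By Lemma 2,
$$\Phi(\tau(y))=\Phi(\tau(w))+\Phi(\|y-w\|)\qquad(y\in Y).$$
Minimality forces $z=w$. Convexity of $\Phi$ then gives
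$$\varphi(\tau(z))\big(\tau(z-sh)-\tau(z)\big)\le\Phi(s\|h\|)=o(s).$$
This proves (5) when $\tau(z)>0$. When $\tau(z)=0$, use $\tau(z-sh)\le s\|h\|$. □

For the rest of this section we assume (H1)–(H4).

**Lemma 4.** *Every pair $(G,e)$ in (6) satisfies*
$$\|Gx-p\|\le\|x-p\|+e(x)\qquad(x\in C,\ p\in\Gamma).\tag{12}$$
*For type (b) and $x\neq p$, we also have $\lambda\|Bx\|\le\|x-p\|$ and*
$$\|Gx-p\|\le\|x-p\|+e(x)-t\|Bx\|\Big(\frac{\lambda\|Bx\|}{\|x-p\|}\Big)^{\nu-1}.\tag{13}$$
*Consequently, for all $v\in C$, $p\in\Gamma$ and $n\ge0$,*
$$\|w_n(v)-p\|\le\|v-p\|+c_n(v).\tag{14}$$

*Proof.* Consider the first two lines of (6), and put $y=Gx$. We have $\langle x-tBx-y,J(y-p)\rangle\ge0$, either by Lemma 1 or because $y=x-tBx$. Also $\langle By,J(y-p)\rangle\ge0$. Therefore
$$\|y-p\|^2\le\langle x-p+t(By-Bx),J(y-p)\rangle\le(\|x-p\|+e(x))\|y-p\|,$$
which gives (12). For type (c), (12) is the definition.

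For type (b) we may assume $g:=Bx\ne0$. Put $d=\|x-p\|$ and $\theta=\lambda\|g\|/d$. By (1),
$$\|g\|\ge\langle g,J(x-p)\rangle/d\ge\|g\|\theta^{\nu-1}.$$
Thus $\theta\le1$ and $\|x-p+tg\|\ge d+t\|g\|\theta^{\nu-1}$. On the other hand,
$$\|x-p+tg\|+\|x-p-tg\|\le2d+2d\rho_E(\theta t/\lambda)\le2d+2d\theta\rho_E(t/\lambda)\le2d+e(x).$$
Subtracting gives (13), and hence (12). Finally, (14) follows from (7) and (12) by induction. □

The next lemma takes the place of both uniform convexity and demiclosedness. The term $\sigma\|y-x\|$ in its proof is a perturbation in the manner of Ekeland [10].

**Lemma 5.** *For every $v\in C$ there are $x\in\Gamma$ and indices $n_k$, not necessarily distinct, such that $w_{n_k}(v)\to x$ and $c_{n_k}(v)\to0$. With $\Delta(v)=\sup_n\Delta_n(v)$, this point satisfies*
$$\|x-p\|\le\|v-p\|,\qquad\|x-v\|\le\Delta(v)\le2\|v-p\|\qquad\forall p\in\Gamma.\tag{15}$$

*Proof.* Write $w_n=w_n(v)$ and $c_n=c_n(v)$.

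*Step 1: a convex function.* Let $\mathcal K$ be the closure in $E\times\mathbb R$ of $\{(w_n,c):n\ge0,\ c\ge c_n\}$. The set of pairs $(w_n,c_n)$ is closed under midpoints because $(G_1,e_1)=(I,0)$. So $\mathcal K$ is convex. It is the epigraph of a lower semicontinuous convex function $\chi:C\to[0,\infty]$ with $\chi(v)=0$.

For fixed $n$ and $l\geq1$, the same set of pairs is closed under taking midpoints with $(G_lw_n,c_n+e_l(w_n))$. Repeating this operation and passing to the limit gives
$$\chi(G_lw_n)\le c_n+e_l(w_n).\tag{16}$$
By the definition of $\mathcal K$ and lower semicontinuity, if $\chi(y)<\infty$ then there are indices $n_k$ with
$$w_{n_k}\to y,\qquad c_{n_k}\to\chi(y).\tag{17}$$

Fix $p\in\Gamma$. The set $\{\chi=0\}$ is nonempty, closed and convex. By (H1) it has a unique point $x$ nearest to $p$. We shall show that $x\in\Gamma$. Put $d=\|x-p\|$ and
$$\Pi(y)=\chi(y)+(\|y-p\|-d)_+.$$
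This function is nonnegative, convex, lower semicontinuous and coercive, and it vanishes only at $x$. By reflexivity,
$$\Pi(y_k)\to0\quad\Longrightarrow\quad y_k\rightharpoonup x.\tag{18}$$
By (12) and (16), every pair $(G,e)$ in (6) satisfies
$$\Pi(Gw_n)\le c_n+(\|w_n-p\|-d)_++2e(w_n).\tag{19}$$

*Step 2: mappings of type (c).* Take indices as in (17) with $y=x$. By (19), $\Pi(Tw_{n_k})\to0$. Hence $Tw_{n_k}\rightharpoonup x$ and $\limsup_k\|Tw_{n_k}-p\|\le\|x-p\|$. The Kadec–Klee property gives $Tw_{n_k}\to x$. Since $I-T$ is closed at zero, $Tx=x$.

*Step 3: local descent for the other operators.* Suppose that $x\notin VI(C,A_i)$ for some $i$, or that $Tx\ne x$ for some $T$ of type (a) or (b). Let $(G^t,e^t)$ be the pairs attached to this operator. We claim that there are $z\in C$ and $r,m,L,t_0>0$ such that, with $W=\{u\in C:\|u-x\|<r\}$,
$$\|G^tu-u\|\le tL,\qquad\|G^tu-z\|\le\|u-z\|-tm+e^t(u)\qquad(u\in W,\ t\le t_0),\tag{20}$$
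and such that every sequence $v_k\to y\in W$ satisfies
$$\limsup_k e^t(v_k)=o(t)\quad\text{as }t\to0.\tag{21}$$

If $B=A_i$, choose $z\in C$ with $\langle Bx,J(x-z)\rangle>0$. Then $\|x-t_0Bx-z\|<\|x-z\|$ for some $t_0\in(0,1]$. For type (a), the same inequality holds with $z=Tx$ and $t_0=1$.

In both cases, continuity gives $r,m,L>0$ such that $\|Bu\|\le L$ and $\|u-t_0Bu-z\|\le\|u-z\|-t_0m$ on $W$. By convexity, the last inequality holds with any $t\in(0,t_0]$ in place of $t_0$. This proves (20), since $Q_C$, when present, is nonexpansive and fixes $u$ and $z$. Moreover, $e^t$ is continuous and $e^t(y)=t\|BG^ty-By\|=o(t)$. This proves (21).

For type (b), closedness at zero gives $r,\varepsilon>0$ with $\|Bu\|\ge\varepsilon$ on $W$. Lemma 4 gives $\|Bu\|\le L:=(d+r)/\lambda$ there. So (13) yields (20) with $z=p$, $t_0=1$ and $m=\varepsilon(\varepsilon/L)^{\nu-1}$. Finally, $e^t\le2\lambda L\rho(t/\lambda)$ on $W$, which gives (21).

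*Step 4: a contradiction.* Put $\sigma=m/(2L)$. For each integer $N\ge1$, let $y_N$ minimize over $C$ the function
$$\Psi_N(y)=\|y-z\|+\sigma\|y-x\|+N\Pi(y).$$
Since $\Psi_N(y_N)\le\Psi_N(x)=\|x-z\|$, we have $\Pi(y_N)\to0$. Thus $y_N\rightharpoonup x$ by (18). The same inequality gives
$$\sigma\limsup_N\|y_N-x\|\le\|x-z\|-\liminf_N\|y_N-z\|\le0.$$
So we can fix $N$ with $y:=y_N\in W$.

Take indices as in (17) and put $v_k=w_{n_k}$. For $t\le t_0$ and large $k$, (19) and (20) give
$$\begin{aligned}\Psi_N(y)\le\Psi_N(G^tv_k)\le{}&\Big[\|v_k-z\|+\sigma\|v_k-x\|+Nc_{n_k}+N(\|v_k-p\|-d)_+\Big]\\&-tm+\sigma tL+(2N+1)e^t(v_k).\end{aligned}$$
The bracket tends to $\Psi_N(y)$. Hence $tm/2\le(2N+1)\limsup_ke^t(v_k)$, which contradicts (21) for small $t$.

Thus $x\in\Gamma$, and (17) with $y=x$ supplies the required indices. Passing to the limit along them, in (14) and in the definition of $\Delta(v)$, gives the first two inequalities of (15). The third holds because (14) implies $\|w_n-v\|-c_n\le2\|v-p\|$ for every $p\in\Gamma$. □

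From now on, $D$ denotes the closure of $\{u_n:n\ge0\}$. The midpoint arguments of Step 1 show that $D$ is convex and contains each $f(u_n)$. Hence $f(D)\subset D$. By induction on $j$, each $w_j(u_i)$ is one of the points $u_n$.

The next lemma belongs to the theory of existence sets and contractive sets [4, 7], and its compactness argument follows Bruck [5]. It is only a tool here. We prove it because we need a version relative to $C$ and $D$.

**Lemma 6.** *The set $\Gamma$ is closed and convex. There is a nonexpansive retraction $R:C\to\Gamma$ with $R(D)\subset D$.*

*Proof.* By Lemma 5, for each $v\in C$ there is $Pv\in\Gamma$ with
$$\|Pv-p\|\le\|v-p\|\qquad\forall p\in\Gamma.\tag{22}$$
If $v\in\overline\Gamma$, this forces $Pv=v$. By strict convexity, it also forces $Pv=v$ when $v$ lies between two points of $\Gamma$. So $\Gamma$ is closed and convex.

For $v=u_i$, the point supplied by Lemma 5 lies in $\Gamma\cap D$. For any other $v\in D$, choose $u_{i_k}\to v$ and take for $Pv$ a weak cluster point of $Pu_{i_k}$. Then (22) still holds, and $P(D)\subset\Gamma\cap D$.

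For $x\in C$, define $\Gamma_x=\{x\}$ if $x\in\Gamma$, $\Gamma_x=\Gamma\cap D$ if $x\in D\setminus\Gamma$, and $\Gamma_x=\Gamma$ otherwise. Fix $p_0\in\Gamma$ and a finite set $X\subset C$ containing $p_0$. The continuous convex function
$$(y_x)_{x\in X}\longmapsto\max_{x,x'\in X}\big(\|y_x-y_{x'}\|-\|x-x'\|\big)$$
is coercive on $\prod_{x\in X}\Gamma_x$. Let $(y_x)$ be a minimizer, and suppose that the minimum is positive.

For $0<t\le1$ put $y_x^t=P(y_x+t(x-y_x))$. Then $y_x^t\in\Gamma_x$, and $y_x^t\to y_x$ as $t\to0$. Consider a pair $x,x'$ attaining the maximum, and write $y=y_x$, $y'=y_{x'}$, $h=x-y$, $h'=x'-y'$. By (22), (11) and the continuity of $J$,
$$\begin{aligned}\|y_x^t-y_{x'}^t\|^2&\le\|y+th-y_{x'}^t\|^2\\
&\le\|y-y_{x'}^t\|^2+2t\langle h,J(y-y')\rangle+o(t)\\
&\le\|y-y'-th'\|^2+2t\langle h,J(y-y')\rangle+o(t)\\
&=\|y-y'\|^2+2t\langle h-h',J(y-y')\rangle+o(t).\end{aligned}$$
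Here
$$\langle h-h',J(y-y')\rangle\le\|y-y'\|\big(\|x-x'\|-\|y-y'\|\big)<0.$$
So, for small $t$, all maximal terms decrease strictly and the other terms stay below the old maximum. This contradicts minimality.

The weakly closed conditions $\|y_x-y_{x'}\|\le\|x-x'\|$ therefore have the finite intersection property in
$$\prod_{x\in C}\{y\in\Gamma_x:\|y-p_0\|\le\|x-p_0\|\}.$$
Each factor is weakly compact and contains $Px$. By Tychonoff's theorem, some family $(y_x)_{x\in C}$ satisfies all the conditions. Put $Rx=y_x$. □

## 3. STRONG CONVERGENCE THEOREMS

**Theorem 3.** *Assume (H1)–(H4), and let $E$ have property (S). Then problem (3) has a unique solution $x^*$. For every $u_0\in C$, the sequence $\{x_n\}$ defined by (6)–(10) converges strongly to $x^*$.*

*Proof.* We begin with uniqueness. Suppose that $z,z'\in C$ satisfy
$$\langle f(z)-z,J(z-z')\rangle\ge0,\qquad\langle f(z')-z',J(z'-z)\rangle\ge0.\tag{23}$$
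Adding gives $(1-\kappa)\|z-z'\|^2\le0$, so $z=z'$. In particular, (3) has at most one solution.

*Step 1: a solution exists and lies in $D$.* With $R$ from Lemma 6, we use the argument of [17, 19]. For $n\ge2$, the contraction $\frac1nf+(1-\frac1n)R$ of $D$ has a fixed point $z_n$. Since $f(z_n)-z_n=(n-1)(z_n-Rz_n)$,
$$\langle f(z_n)-z_n,J(z_n-p)\rangle\ge0\qquad\forall p\in\Gamma.\tag{24}$$
It follows that
$$(1-\kappa)\|z_n-p\|^2\le\langle f(p)-p,J(z_n-p)\rangle\qquad\forall p\in\Gamma.\tag{25}$$
Hence $\{z_n\}$ is bounded, and $z_n-Rz_n\to0$.

Fix a free ultrafilter $\mathcal U$ and put $\tau_0(y)=\lim_{\mathcal U}\|z_n-y\|$. Then $\tau_0(Ry)\le\tau_0(y)$ for $y\in C$. So $\tau_0$ attains its minimum over $D$ at some $z\in\Gamma\cap D$. By (11) and (25),
$$\tau_0\big(z-s(f(z)-z)\big)^2\ge\big(1+2(1-\kappa)s\big)\tau_0(z)^2\qquad(s>0).$$
Property (S), applied with $u=f(z)\in D$, gives $\tau_0(z)=0$. Thus a subsequence of $\{z_n\}$ converges strongly to $z$. By (24), $x^*:=z$ solves (3).

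*Step 2: $k_n\to\infty$.* Fix $k\ge1$. By (14), $x^*$ satisfies (8) without the term $1/k$. By (3) and (11),
$$\|x^*-p\|\le\|x^*+t(f(x^*)-x^*)-p\|\qquad(p\in\Gamma,\ t>0).$$
By (15), we can choose $p\in\Gamma$ with $\|p-u_i\|\le\Delta(u_i)$. Hence
$$\|x^*-u_i\|\le\|x^*+t(f(x^*)-x^*)-u_i\|+2\Delta(u_i).$$
Level $k$ involves finitely many inequalities, all continuous in $x$. Since $x^*\in D$, some $u_m$ satisfies all of them with $\Delta$ in place of $\Delta_n$ and $1/(2k)$ in place of $1/k$. As $\Delta_n(u_i)\uparrow\Delta(u_i)<\infty$, this $u_m$ passes level $k$ at all sufficiently late stages. So $k_n\ge k$ for large $n$.

*Step 3: $\{x_n\}$ is bounded.* When $k_n\ge1$, inequality (9) with $i=0$ and $j=1$ gives
$$\|x_n-u_0\|\le\|f(x_n)-u_0\|+2\Delta(u_0)+1.$$
Therefore $(1-\kappa)\|x_n-u_0\|\le\|f(u_0)-u_0\|+2\Delta(u_0)+1$.

*Step 4: $x_n\to x^*$.* Let $\mathcal U$ be any free ultrafilter, and put $\tau(y)=\lim_{\mathcal U}\|x_n-y\|$. This function is convex, 1-Lipschitz and coercive. By (8) and Step 2,
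$$\tau(w_j(u_i))\le\tau(u_i)+c_j(u_i)\qquad\text{for all }i,j.$$
Lemma 5 now gives, for each $i$, a point $p_i\in\Gamma\cap D$ with $\tau(p_i)\le\tau(u_i)$. So $\tau$ has the same infimum over $D$ as over the closed convex set $\Gamma\cap D$. Choose $z\in\Gamma\cap D$ minimizing $\tau$ over $D$.

Let $p\in\Gamma\cap D$ and $t=1/j$. For each $i$ and all large $n$, (9) and (15) give
$$\|x_n-p\|\le\|x_n+t(f(x_n)-x_n)-p\|+6\|u_i-p\|+1/k_n.$$
Since the $u_i$ are dense in $D$,
$$\tau(p)\le\lim_{\mathcal U}\|x_n+t(f(x_n)-x_n)-p\|.\tag{26}$$

Put $h=f(z)-z$ and $s=t/(1-t)$, where $j\ge2$. Then
$$x_n+t(f(x_n)-x_n)-z=(1-t)\big(x_n-(z-sh)\big)+t\big(f(x_n)-f(z)\big).$$
Thus (26) with $p=z$ yields $\tau(z)\le(1-t)\tau(z-sh)+t\kappa\tau(z)$, that is,
$$\tau(z-sh)\ge\big(1+(1-\kappa)s\big)\tau(z).$$
This holds for arbitrarily small $s>0$. Since $x_n\in D$ and $f(z)\in D$, property (S) forces $\tau(z)=0$.

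So $x_n\to z$ in norm along $\mathcal U$. Taking $p=x^*$ in (26), we get
$$\|z-x^*\|\le\|z-x^*+t(f(z)-z)\|\qquad(t=1,\tfrac12,\dots).$$
Squaring and differentiating at $t=0$ gives $\langle f(z)-z,J(z-x^*)\rangle\ge0$. Together with (3) for $p=z$, this is (23) with $z'=x^*$. Hence $z=x^*$.

We have shown that $\lim_{\mathcal U}\|x_n-x^*\|=0$ for every free ultrafilter $\mathcal U$. Therefore $x_n\to x^*$. □

**Corollary 4.** *Let $E$ be uniformly smooth and strictly convex, for example $E=L_p$ with $1<p<\infty$. Let $C$ be a closed convex sunny nonexpansive retract of $E$, and let $f:C\to C$ be a contraction. Let $A_1,\dots,A_m:C\to E$ be continuous and accretive, and let $T:C\to C$ be demicontractive with $I-T$ closed at zero. If $\Gamma\ne\emptyset$, then the sequence (10) converges strongly to the unique solution of (3).*

*Proof.* A uniformly smooth space is reflexive and has a uniformly Gâteaux differentiable norm. Apply Lemma 3 and Theorem 3, with $T$ of type (b). □

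Inverse strongly accretive operators are Lipschitz and accretive. So Corollary 4 applies to every problem covered by Theorem 1. For continuous mappings, Lemma 3 and Theorem 3 give a larger class of spaces.

**Corollary 5.** *Let $E$ be reflexive and strictly convex, with either a uniformly Gâteaux differentiable norm or a weakly continuous duality map. Let $C$ be a closed convex sunny nonexpansive retract of $E$, and let $f:C\to C$ be a contraction. Let $\{A_i\}$ be an at most countable family of continuous accretive operators $C\to E$, and let $\{T_j\}$ be an at most countable family of continuous hemicontractive self-mappings of $C$. If $\Gamma\neq\emptyset$, then the sequence (10) converges strongly to the unique solution of (3). If there are no operators $A_i$, then $C$ may be any nonempty closed convex set.*

**Remark 1.** Corollary 5 applies to $E=\big(\bigoplus_{n\ge2}\ell_n^n\big)_{\ell_2}$, which is reflexive and strictly convex. Here $J$ acts blockwise. So $x\mapsto\langle h,Jx\rangle$ is uniformly continuous on bounded sets when $h$ has finitely many nonzero blocks, and by density for every $h$. This space contains the spaces $\ell_\infty^n$ uniformly. Hence none of its equivalent norms is uniformly convex or uniformly smooth.

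**Remark 2.** Strict convexity is necessary in Theorem 3. If it fails, choose independent vectors $a,v$ with $\|a+sv\|=1$ for $|s|\le1$. Then $\|sv+ta\|\ge|t|$, with equality when $|s|\le|t|$. On $C=\operatorname{span}\{a,v\}$, the mappings
$$T_1(sv+ta)=ta,\qquad T_2(sv+ta)=(|t|-1)v+ta$$
are therefore nonexpansive. Their common fixed point set is $\{a,-a\}$, and (3) has no solution for $f\equiv0$.

We turn to the role of (S). A *deterministic method* for one mapping $T:E\to E$ is a rule which, at step $n$, produces an output $x_n$ and a query point $y_n$. Both may be arbitrary functions of the earlier answers $Ty_0,\dots,Ty_{n-1}$, and the rule may depend on $E$ and $f$. Methods using finitely many evaluations per output, including (10), take this form after outputs and queries are repeated where necessary.

The proof below uses iterated two-dimensional norms, as in Kalton [12], and a resisting oracle in the sense of [15]. For other limits on the computation of fixed points, see [16].

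**Theorem 6.** *There are a smooth, strictly convex space $E$ with the Kadec–Klee property, isomorphic to $\ell_2$, and a constant mapping $f:E\to E$ with the following property. For every deterministic method there is a quasi-nonexpansive $T:E\to E$, with $I-T$ demiclosed at zero, such that (3) has a solution $x^*$ for $\Gamma=Fix(T)$ but the outputs do not converge strongly to $x^*$.*

*Proof. Step 1: the space.* For $l\ge2$ let
$$N_l(a,s)=\tfrac12\sqrt{a^2+s^2}+\tfrac12\sqrt{a^2+s^2/l^2}.$$
For $x=(x(l))_{l\ge1}\in\ell_2$ define
$$|x|_1=|x(1)|,\qquad|x|_l=N_l(|x|_{l-1},x(l)),\qquad\|x\|=\lim_l|x|_l.$$
Since $a^2+s^2/4\le N_l(a,s)^2\le a^2+s^2$, the limit exists and
$$|x|_l^2+\tfrac14\sum_{j>l}x(j)^2\le\|x\|^2\le|x|_l^2+\sum_{j>l}x(j)^2.\tag{27}$$
So $\|\cdot\|$ is an equivalent norm on $\ell_2$. Call the resulting space $E$.

If $z_n\rightharpoonup x$ and $\|z_n\|\to\|x\|$, then (27) gives
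$$\limsup_n\sum_{j>l}z_n(j)^2\le4(\|x\|^2-|x|_l^2).$$
The right side tends to $0$ as $l\to\infty$, so $z_n\to x$. This is the Kadec–Klee property.

Each $N_l$ is a strictly convex norm and is strictly increasing in $a\ge0$. Away from the origin it is a $C^1$ function of $(a^2,s)$. By induction, $|\cdot|_l$ is a smooth, strictly convex norm on $\mathbb R^l$.

We can write $\|x\|=H_l(|x|_l,x(l+1),x(l+2),\dots)$, where $H_l$ is the norm obtained by iterating $N_{l+1},N_{l+2},\dots$. Fix the tail and let the first variable be $a>0$. The derivative in $a$ of each finite iterate is a product of continuous factors, the $j$-th of which lies in $[(1+x(j)^2/a^2)^{-1/2},1]$. These products converge, locally uniformly in $a>0$, to a positive limit. So $H_l$ is differentiable and strictly increasing in its first variable on $(0,\infty)$.

It follows that $\|\cdot\|$ has all partial derivatives at each $x\neq0$. The supporting functional at $x$ is therefore unique, and $E$ is smooth. It also follows that $\|x+y\|=\|x\|+\|y\|$ forces $|x+y|_l=|x|_l+|y|_l$ for every $l$. Hence $E$ is strictly convex.

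Let $\delta_l$ denote the unit vectors. For every $y\in E$,
$$\lim_{l\to\infty}\|y-s\delta_l\|=\tfrac12\sqrt{\|y\|^2+s^2}+\tfrac12\|y\|,\tag{28}$$
uniformly for $s$ in bounded sets. This is immediate for finitely supported $y$, and follows in general by density.

*Step 2: a family of problems.* Let $f\equiv\delta_1$. For $q\ne0$, the mapping
$$R_qy=\min\big\{1,\max\{0,\langle y,Jq\rangle/\|q\|^2\}\big\}\,q$$
is a nonexpansive retraction onto the segment $[0,q]$. Put $R_0=0$ and $V_q=\frac12(I+R_q)$.

Call a pair $(y,a)\in E\times E$ *compatible with $q$* if either $y=a=0$, or
$$\|a-p\|<\|y-p\|\qquad\forall p\in[0,q].$$
For a fixed pair, the set of such $q$ is open, by compactness of segments. By strict convexity, $(y,V_qy)$ is compatible with $q$ whenever $y\notin[0,q]$.

For $t\in[1/l,2/l]$ let $q=q_l(t):=2(t\delta_1+\delta_l)$. Then $\|q\|\ge1$ and
$$\frac{\langle\delta_1,Jq\rangle}{\|q\|}=\frac{\partial N_l}{\partial a}(t,1)\in\Big[\frac1{2\sqrt2},1\Big].$$
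So, for $\Gamma=[0,q]$, the point $\langle\delta_1,Jq\rangle q/\|q\|^2$ solves (3), and its norm exceeds $1/3$.

We also need the following consequence of (28). If $\|a\|<\|y\|$ and $l$ is large, then $(y,a)$ is compatible with $q_l(t)$ for all $t\in[1/l,2/l]$. Indeed, uniformly in $t$ and $\theta\in[0,1]$,
$$\|y-\theta q_l(t)\|-\|a-\theta q_l(t)\|\ge\tfrac12(\|y\|-\|a\|)-o(1).$$

*Step 3: answering the queries.* Suppose that some method succeeds for every $T$ described in the theorem. We answer its queries in phases. The query $0$ receives the answer $0$, and a repeated query receives its earlier answer. Every other query $y$ will receive an answer $a$ with $\|a\|<\|y\|$.

At the start of a phase, finitely many pairs of queries and answers have been recorded. Choose $l$, larger than in all earlier phases, so that these pairs are compatible with $q_l(t)$ for all $t\in\Lambda:=[1/l,2/l]$.

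Given a new query $y\ne0$, choose $t$ in the interior of $\Lambda$ with $y\notin[0,q_l(t)]$. At most one value of $t$ is excluded. Answer $V_{q_l(t)}y$. Then replace $\Lambda$ by a nondegenerate compact subinterval around $t$, of at most half the length, throughout which the new pair is compatible. The phase ends after the first of its steps whose output has norm greater than $1/4$.

For the mappings $T$ constructed below, demiclosedness need only be checked on sequences of distinct points $z_j\rightharpoonup z$ with $z_j-Tz_j\to0$, since a constant subsequence gives $Tz=z$ at once. We shall always have $Tz_j=V_{q^j}z_j$ for suitable vectors $q^j$, and then
$$\operatorname{dist}(z_j,[0,q^j])\le2\|z_j-Tz_j\|\to0.\tag{29}$$

*Step 4: every phase ends.* Suppose that one does not. Choose $t$ in the intersection of its intervals $\Lambda$, and put $q=q_l(t)$. Define $T$ by the recorded answers at queried points and by $V_q$ elsewhere. All recorded pairs are compatible with $q$. So $T$ is quasi-nonexpansive and $Fix(T)=[0,q]$.

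In (29) we have $q^j\to q$, because the interval is at least halved at each new nonzero query. Hence $z\in[0,q]$, and $I-T$ is demiclosed at zero.

When run on $T$, the method reproduces the recorded steps. Its outputs must then converge to a point of norm greater than $1/3$. This would end the phase, a contradiction.

*Step 5: failure.* There are thus infinitely many phases, each finite. Define $T$ by the recorded answers at queried points and by $V_0y=y/2$ elsewhere. Then $T$ is quasi-nonexpansive and $Fix(T)=\{0\}$.

In (29) we now have $q^j\rightharpoonup0$, since each phase is finite and the indices $l$ tend to infinity. Hence $z=0$, and $I-T$ is demiclosed at zero. The solution of (3) is $x^*=0$, whereas infinitely many outputs have norm greater than $1/4$. This contradiction proves the theorem. □

**Remark 3.** The problems in Theorem 6 satisfy (H1)–(H4), with $T$ of type (c). So (S) cannot be deleted from Theorem 3, whatever deterministic method is used. We do not claim that every space without (S) admits such a counterexample.

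## 4. APPLICATION TO CONVEX MINIMIZATION PROBLEMS

As an illustration, let $H$ be a real Hilbert space and consider the problem of finding a point of
$$\Gamma=\Big(\bigcap_i\operatorname*{argmin}_{x\in C}g_i(x)\Big)\cap Fix(T).\tag{30}$$
In [18, Theorem 10] the family $\{g_i\}$ is finite, the gradients are Lipschitz, and $I-T$ is demiclosed at zero. Algorithm (10) needs none of these three assumptions.

**Theorem 7.** *Let $C\subset H$ be nonempty, closed and convex, and let $f:C\to C$ be a contraction. Let $\{g_i\}$ be an at most countable family of convex, continuously Fréchet differentiable functions on $H$. Let $T:C\to C$ be either continuous and hemicontractive, or demicontractive with $I-T$ closed at zero. Suppose that the set (30) is nonempty. Take $A_i=\nabla g_i$, $Q_C=P_C$ and $\rho(t)=t^2/2$ in (6). Then the sequence (10) converges strongly to the unique point $x^*$ with $x^*=P_\Gamma f(x^*)$.*

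*Proof.* Each $\nabla g_i$ is continuous and monotone, and $VI(C,\nabla g_i)=\operatorname{argmin}_Cg_i$ by convexity. The metric projection $P_C$ is a sunny nonexpansive retraction, and $\rho_H(t)=\sqrt{1+t^2}-1\le t^2/2$. Thus (H1)–(H4) hold, and (S) follows from Lemma 3. In $H$, condition (3) says that $x^*=P_\Gamma f(x^*)$. The conclusion follows from Theorem 3. □
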